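# Necessary and Sufficient Conditions for the Solvability of Integral Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of vector equilibrium problems whose strategies are measurable functions on a nonatomic measure space, with values in finite dimensional compact convex sets. The players interact pointwise and through a completely continuous operator, the coupling. For scalar systems with time-independent data we give a necessary and sufficient condition for solvability under every coupling: the inputs which the pointwise equilibria supply to the coupling must include all supergradients of a function that is lower semicontinuous in the parameter. The condition is also sufficient for vector systems with a 0-diagonally convex scalarization. Such systems are always solvable when the coupling has a one-dimensional input, with no monotonicity or $(S)_+$-condition. With two inputs existence can fail. We exhibit a strictly convex linear-quadratic game with bounded controls and no open-loop Nash equilibrium, and a bounded $C^\infty$ equation $x'=f(t,x,x')$ in the plane with an unsolvable Cauchy problem.

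**Mathematics Subject Classification (2020).** 49J40, 47H10, 34A60, 49N70.

**Key words:** $(S)_+$-conditions, Differential games, Nonconvex inclusions, Systems of vector equilibrium problems

## 1. Introduction

Systems of equilibrium problems provide a common language for Nash games, coupled variational inequalities and multicriteria models. In infinite dimensions the main difficulty is that the strategy sets are only weakly compact, while the data are usually only norm continuous. Ansari et al. [1] obtained existence results for systems of vector equilibrium problems from a maximal element theorem. Fang, Huang and Kim [2] introduced an $(S)_+$-condition for a family of mappings and combined it with Galerkin approximation and the Kakutani–Fan–Glicksberg theorem. Their example of such a family is strongly monotone in the variable of each player and completely continuous in the other variables.

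In many applications the strategies are functions of time, and the players also interact *at each instant*. This happens in open-loop differential games and in differential variational inequalities; see [3, 4], and [5, 6] for recent work. The pointwise interaction is not completely continuous, and it destroys the $(S)_+$-condition as soon as the instantaneous game has two equilibria. It is then natural to ask what should replace that condition.

The question leads to the inclusion

$$w(t)\in G\big((Sw)(t)\big)\quad\text{a.e.},\tag{1.1}$$

where $S$ is completely continuous and $G$ is bounded and has a closed graph. Two classical mechanisms solve (1.1). If $G$ has convex values, one applies the Kakutani–Fan–Glicksberg theorem [7]. If $G$ is lower semicontinuous, one applies the selection theorems of Fryszkowski [8] and Bressan and Colombo [9]. Mixtures of these hypotheses were treated by Olech [10] and by Fryszkowski and Górniewicz [11]. Bielawski and Górniewicz [12] used the fixed point index to find a lower semicontinuous selection when the values are zero-dimensional fixed point sets. Further results, such as [13, 14], exploit the particular operator $Sw=x_0+\int_0^t w$. All these conditions are sufficient, and we know of no earlier condition that is both necessary and sufficient.

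Our main result (Theorems 4.1 and 5.1) gives one. For finite dimensional $p$ and $w$, and a nonatomic measure, (1.1) is solvable for every completely continuous $S$ if and only if there is a function $H(p,\xi)$, lower semicontinuous in $p$, uniformly Lipschitz in $\xi$ and zero at $\xi=0$, all of whose supergradients in $\xi$ lie in $G(p)$. The convex case corresponds to a concave $H$, and the lower semicontinuous case to a convex $H$. Other functions $H$ give solvable inclusions that belong to neither case.

For equilibrium systems this has several consequences.

- A system with a 0-diagonally convex scalarization is solvable whenever each connected component of its instantaneous equilibrium set supplies a convex set of inputs to $S$. This is automatic for one-dimensional inputs.
- With any number of inputs, finite systems of variational inequalities on $[0,1]$ that are Lipschitz in the actions are solvable after a generic continuous perturbation.
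- A finite, scalar, time-independent system is solvable for all nonlinear inputs and all couplings if and only if its equilibrium map has a lower semicontinuous selection.

Section 2 formulates the problems. Section 3 introduces the new condition. Section 4 contains the existence results. Section 5 proves necessity and gives the two counterexamples.

## 2. Preliminaries and Formulations

Throughout, $(\Omega,\mu)$ is a complete nonatomic probability space with separable $L^2$, and $B$ is the closed ball of radius $R>0$ about the origin of $\mathbb R^k$. Let $\mathcal B$ be the set of measurable $w:\Omega\to B$ with the weak topology of $L^2$. It is convex, compact and metrizable. For a separable metric space $Z$, let $L^0(\Omega,Z)$ denote the measurable maps with convergence in measure. We write $h_A(\xi)=\max_{a\in A}\xi\cdot a$ for a nonempty compact set $A\subset\mathbb R^k$.

We use the Kakutani–Fan–Glicksberg theorem [7] in the following form: a mapping from $\mathcal B$ to the nonempty convex subsets of $\mathcal B$ has a fixed point if its graph is closed.

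A set of functions is *decomposable* if, with $f$ and $f'$, it contains $1_Af+1_{\Omega\setminus A}f'$ for every measurable $A$.

LEMMA 2.1. ([8, 9]). *Let $\mathcal E$ be a separable Banach space. Every lower semicontinuous mapping from a compact metric space to the nonempty, closed, decomposable subsets of $L^1(\Omega,\mathcal E)$ has a continuous selection.*

LEMMA 2.2. *Let $O_1,O_2,\dots$ be open subsets of a separable metric space $X$. Let $x:\mathcal B\to L^0(\Omega,X)$ be continuous, with $x(w)(t)\in\bigcup_lO_l$ a.e. for each $w$. Then there is a continuous $l:\mathcal B\to L^0(\Omega,\mathbb N)$ such that $x(w)(t)\in O_{l(w)(t)}$ a.e. for each $w$.*

*Proof.* Identify $\mathbb N$ with the unit vectors of $\ell^1$. For each $w$, the admissible index functions form a nonempty, closed, decomposable subset of $L^1(\Omega,\ell^1)$. If $l$ is admissible for $w$ and $w_n\to w$, then $x(w_n)(t)\in O_{l(t)}$ outside sets whose measures tend to zero. On these sets replace $l$ by the least admissible index. This proves lower semicontinuity, and Lemma 2.1 applies. □

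DEFINITION 2.1. A *coupling* is a mapping $S:\mathcal B\to L^\infty(\Omega,\mathbb R^d)$ which is continuous for convergence in measure. For $\Omega=[0,1]$, a coupling is *causal* if it is continuous for the norm of $L^\infty$ and, for every $t$, the restriction of $Sw$ to $[0,t]$ depends only on that of $w$.

Let $I$ be a finite or countable set. For $i\in I$, let $U_i$ be a nonempty, compact and convex subset of a Euclidean space. Let $C_i$ be a pointed, closed and convex cone with nonempty interior in a Banach space $Y_i$. Put $U=\prod_iU_i$. Let $K_i$ be the set of measurable maps $\Omega\to U_i$, and put $K=\prod_iK_i$. We are given mappings

$$\varphi_i:\Omega\times\mathbb R^d\times U\times U_i\to Y_i,\qquad g:\Omega\times\mathbb R^d\times U\to B,$$

measurable in $t\in\Omega$ and continuous in the other variables. We call $g$ the *input*. We always assume the following.

(A1) Each $\varphi_i(t,p,u,v)$ is bounded when $p$ is bounded, and $\varphi_i(t,p,u,u_i)=0$.

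(A2) For each $i$ there is a nonzero $\ell_i\in Y_i^*$, nonnegative on $C_i$, such that $\psi_i=\ell_i\circ\varphi_i$ is 0-diagonally convex. This means that $\sum_j\lambda_j\psi_i(t,p,u,v^j)\geqslant0$ whenever $u_i=\sum_j\lambda_jv^j$ is a convex combination of points of $U_i$.

Condition (A2) holds, for instance, when $\varphi_i$ is $C_i$-convex in its last variable. Given a coupling $S$, the *integral system of vector equilibrium problems* is to find $u\in K$ and $p\in L^\infty(\Omega,\mathbb R^d)$ such that $p=S(g(\cdot,p(\cdot),u(\cdot)))$ and, for all $i\in I$,

$$\text{(ISVEP)}\qquad\int_\Omega\varphi_i(t,p(t),u(t),v_i(t))\,d\mu\notin-\operatorname{int}C_i,\quad\forall v_i\in K_i.$$

The system is *scalar* if $Y_i=\mathbb R$, $C_i=\mathbb R_+$ and $\psi_i=\varphi_i$ for all $i$. It is *autonomous* if $\varphi_i$ and $g$ do not depend on $t$. Define

$$E(t,p)=\{u\in U:\psi_i(t,p,u,v)\geqslant0\ \ \forall v\in U_i,\ \forall i\in I\},\qquad G(t,p)=g(t,p,E(t,p)).$$

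In the autonomous case we omit $t$.

LEMMA 2.3.

(1) *There is $r:\Omega\times\mathbb R^d\times U\to U$, measurable in $t$ and continuous in $(p,u)$, such that $E(t,p)$ is the fixed point set of $r(t,p,\cdot)$. In particular $E(t,p)\neq\emptyset$.*

(2) *If some $w\in\mathcal B$ satisfies $w(t)\in G(t,(Sw)(t))$ a.e., then (ISVEP) is solvable. For scalar systems the converse holds.*

*Proof.* (1) Let $\nu_i$ be a probability measure with support $U_i$. Put $\alpha_i=\min\{1,\psi_i^-\}$ and

$$r_i(t,p,u)=u_i+\int_{U_i}\alpha_i(t,p,u,v)(v-u_i)\,d\nu_i(v)\in U_i.$$

Points of $E(t,p)$ are fixed. Suppose that $r_i=u_i$ and $\alpha_i(t,p,u,\cdot)\not\equiv0$. Then $u_i$ is the barycenter of a probability measure carried by $\{v:\psi_i(t,p,u,v)<0\}$. In finite dimensions it therefore lies in the convex hull of this set, contrary to (A2). Fixed points exist by the Schauder–Tychonoff theorem.

(2) Put $p=Sw$. Filippov's measurable selection lemma gives $u\in K$ with $u(t)\in E(t,p(t))$ and $g(t,p(t),u(t))=w(t)$ a.e. The functional $\ell_i$ is nonnegative at the integral in (ISVEP) and negative on $-\operatorname{int}C_i$. Hence $(u,p)$ is a solution.

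Conversely, let $(u,p)$ solve a scalar system and fix $v\in U_i$. Take $v_i(t)=v$ where $\psi_i(t,p(t),u(t),v)<0$, and $v_i(t)=u_i(t)$ elsewhere. It follows that the former set is null. Letting $v$ run through a countable dense set gives $u(t)\in E(t,p(t))$ a.e. □

*Special Cases:*

(1) If $g$ does not depend on $p$, then (ISVEP) is a system of vector equilibrium problems in the sense of [2], on bounded, closed and convex subsets $K_i$ of Hilbert spaces.

(2) Let $\Omega=[0,1]$, let $I$ be a singleton, and take $\varphi=T(t,p,u)\cdot(v-u)$ and $Sw=x_0+\int_0^tw$. We obtain the differential variational inequality

$$\text{(DVI)}\qquad x'=g(t,x,u),\quad x(0)=x_0,\quad T(t,x,u)\cdot(v-u)\geqslant0\ \ \forall v\in U.$$

For $U=B$, $g=u$ and $T=u-f(t,x,u)$ with $|f|\leqslant R$, this is the implicit equation $x'=f(t,x,x')$.

(3) Let $I$ be finite, and consider the game with controls $u_i\in K_i$ and

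$$\text{(DG)}\qquad x'=Mx+Du+c,\quad x(0)=x_0,\quad J_i(u)=\int_0^1L_i(t,x,u)\,dt+\Phi_i(x(1)).$$

Here $M$, $D=(D_i)_{i\in I}$ and $c$ are constant, $L_i$ and $\Phi_i$ are $C^1$, and $J_i$ is convex in $u_i$. Define $\lambda_i$ by $-\lambda_i'=M^{\top}\lambda_i+\nabla_xL_i$ and $\lambda_i(1)=\nabla\Phi_i(x(1))$. Differentiating $J_i$ shows that the open-loop Nash equilibria are the solutions of the scalar system with

$$p=(x,(\lambda_i)_i),\quad\varphi_i=(\nabla_{u_i}L_i+D_i^{\top}\lambda_i)\cdot(v_i-u_i),\quad g=(Du,(\nabla_xL_i)_i).$$

The coupling solves the differential equations for $x$ and $\lambda_i$ with the inputs replaced by $w$. All trajectories are uniformly bounded, so we may truncate $x$ inside $g$ to make $g$ bounded.

*Remark 2.1.* Consider a scalar autonomous system on $[0,1]$ with a constant coupling $S\equiv p$. If $E(p)$ has two points, then the functions alternating between them on finer and finer intervals are solutions. They converge weakly but not strongly. Thus the $(S)_+$-condition of [2] excludes multiple instantaneous equilibria.

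## 3. The (H)-Condition

In this section $Z$ is a separable metric space, and $G$ maps $Z$ to the nonempty subsets of $B$ and has a closed graph.

A vector $a$ is a *proximal supergradient* of $f:\mathbb R^k\to\mathbb R$ at $\xi$ if, for some $\kappa>0$ and all $\xi'$ near $\xi$,

$$f(\xi')\leqslant f(\xi)+a\cdot(\xi'-\xi)+\kappa|\xi'-\xi|^2.$$

If $f$ is Lipschitz, the inequality then holds for all $\xi'$ with a larger $\kappa$.

DEFINITION 3.1. The mapping $G$ satisfies the *(H)-condition* if there is $H:Z\times\mathbb R^k\to\mathbb R$ such that

(H1) $H(z,\cdot)$ is $R$-Lipschitz and $H(z,0)=0$ for each $z$;

(H2) $H(\cdot,\xi)$ is lower semicontinuous for each $\xi$;

(H3) every proximal supergradient of $H(z,\cdot)$, at any point, belongs to $G(z)$.

By (H1) and (H2), $H$ is jointly lower semicontinuous. We use (H3) through a version of the decrease principle of nonsmooth analysis [15].

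LEMMA 3.1. *Assume (H1) and (H3). Let $z\in Z$ and $b\in B$, and put $f(\xi)=\xi\cdot b-H(z,\xi)$. Then, for all $\xi$ and all $s>0$,*

$$\inf_{|\xi'-\xi|<s}f(\xi')\leqslant f(\xi)-s\operatorname{dist}(b,G(z)).$$

*Proof.* We may assume that the distance is positive. Take $0<\theta<\operatorname{dist}(b,G(z))$, $0<s'<s$ and $\varepsilon>0$. Put $\omega(\xi')=(|\xi'-\xi|^2+\varepsilon^2)^{1/2}$, and minimize $f+\theta\omega$ over $|\xi'-\xi|\leqslant s'$.

At an interior minimizer, $b+\theta\nabla\omega(\xi')$ would be a proximal supergradient of $H(z,\cdot)$ within distance $\theta$ of $b$. This contradicts (H3). Hence the minimizer lies on the sphere, and $f(\xi')\leqslant f(\xi)+\theta\varepsilon-\theta s'$. Let $\varepsilon\to0$, $s'\to s$ and $\theta\to\operatorname{dist}(b,G(z))$. □

LEMMA 3.2. *For each $z$, let $\mathcal C(z)$ be a nonempty family of nonempty, compact and convex subsets of $G(z)$. Suppose that, for every open half-space $V$, the set of those $z$ for which some member of $\mathcal C(z)$ lies in $V$ is open. Then $G$ satisfies the (H)-condition with*

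$$H(z,\xi)=\sup_{C\in\mathcal C(z)}m_C(\xi),\qquad m_C(\xi)=\min_{a\in C}\xi\cdot a.$$

*Proof.* Conditions (H1) and (H2) are immediate. Let $a$ be a proximal supergradient of $H(z,\cdot)$ at $\xi$. A Hausdorff limit of a maximizing sequence is a compact convex set $C\subset G(z)$ with $m_C\leqslant H(z,\cdot)$ and $m_C(\xi)=H(z,\xi)$. For all $\eta$ and $s>0$,

$$s\,m_C(\eta)\leqslant m_C(\xi+s\eta)-m_C(\xi)\leqslant s\,a\cdot\eta+O(s^2).$$

Thus $m_C(\eta)\leqslant a\cdot\eta$ for all $\eta$, and $a\in C$. □

*Remark 3.1.*

(1) If $G$ has a selection $G_0$ with nonempty convex values and closed graph, take $\mathcal C(z)=\{G_0(z)\}$.

(2) If $G$ has a lower semicontinuous selection $G_0$ with nonempty values, let $\mathcal C(z)$ consist of the one-point subsets of $G_0(z)$.

(3) Suppose, as in [10], that $G$ is continuous wherever its value is not convex. Take $\mathcal C(z)=\{G(z)\}$ if $G(z)$ is convex, and the one-point subsets of $G(z)$ otherwise.

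The next example is not covered by Lemma 3.2.

EXAMPLE 3.1. Let $Z=\mathbb R$ and $k=2$. Put $G(p)=\{(-\operatorname{sign}p,\pm2)\}$ for $p\neq0$, and

$$G(0)=\{(\lambda,\pm(1+\lambda^2)):|\lambda|\leqslant1\}.$$

No value of $G$ contains a segment, and $G$ has no lower semicontinuous selection with nonempty values. Nevertheless $G$ satisfies the (H)-condition.

*Proof.* Put $H(p,\xi)=-\xi_1\operatorname{sign}p+2|\xi_2|$ for $p\neq0$, and

$$H(0,\xi)=\min_{|\lambda|\leqslant1}\big(\lambda\xi_1+(1+\lambda^2)|\xi_2|\big).$$

Then (H1) and (H2) hold with $R=\sqrt5$. Where $\xi_2\neq0$, the function $H(p,\cdot)$ is differentiable with gradient in $G(p)$. Where $\xi_2=0$ it has no supergradient, because $H(p,(\xi_1,s))\geqslant H(p,(\xi_1,0))+|s|$. □

Equilibrium maps often satisfy the (H)-condition for a topological reason. The following argument uses essential components, which go back to Kinoshita [16]. The case of one-point components is the idea of [12].

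LEMMA 3.3. *Let $Z$ be the set of pairs $(r,\gamma)\in C(U,U)\times C(U,B)$ such that $\gamma$ maps each connected component of $\operatorname{Fix}r$ onto a convex set. Give $Z$ the uniform metric. Then $G(r,\gamma)=\gamma(\operatorname{Fix}r)$ satisfies the (H)-condition.*

*Proof.* The graph of $G$ is closed. Since $U$ is a compact absolute retract, the fixed point index is available [17]. It is additive, it is stable under small perturbations, and it equals one on $U$.

Call a relatively open set $W\subset U$ *essential* if $r$ has no fixed point on its boundary and has nonzero index on $W$. Call a component of $\operatorname{Fix}r$ *essential* if each of its neighborhoods contains an essential open set.

Every essential $W$ contains an essential component. Otherwise each component $C\subset W$ has a neighborhood $N_C$ containing no essential open set. In the compact set $W\cap\operatorname{Fix}r$, each component is an intersection of clopen subsets. Hence this set splits into finitely many disjoint compact pieces, each lying in some $N_C$. Surround them by disjoint open subsets of the corresponding sets $W\cap N_C$. Each has index zero, which contradicts additivity.

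Let $\mathcal C(r,\gamma)$ consist of the images under $\gamma$ of the essential components. It is nonempty because $U$ is essential. If one of its members lies in an open half-space $V$, there is an essential $W$ with $\gamma(\overline W)\subset V$. Both properties of $W$ persist for nearby $(r',\gamma')$, so some member of $\mathcal C(r',\gamma')$ lies in $V$. Lemma 3.2 applies. □

## 4. Existence Results

THEOREM 4.1. *Let $Z$ be a separable metric space. Let $G$ map $Z$ to the nonempty subsets of $B$, have a closed graph and satisfy the (H)-condition. Then, for every continuous $z:\mathcal B\to L^0(\Omega,Z)$, there is $w\in\mathcal B$ such that*

$$w(t)\in G\big(z(w)(t)\big)\quad\text{a.e.}$$

*Proof.* We construct nested nonempty compact subsets of $\mathcal B$ on which the conditional averages of $w$ must either approach $G$ or keep oscillating. Martingale convergence will exclude the second alternative.

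Let $d(z,b)$ be the distance from $(z,b)$ to the graph of $G$, for the sum metric on $Z\times B$. It is continuous, it vanishes only on the graph, and $d(z,b)\leqslant\operatorname{dist}(b,G(z))\leqslant2R$. Fix an increasing sequence of finite partitions generating the $\sigma$-algebra up to null sets. The corresponding conditional expectations converge to the identity uniformly on compact subsets of $L^1$. Put

$$\varepsilon_1=1,\qquad\eta_j=\frac{\varepsilon_j}{2R+2},\qquad\varepsilon_{j+1}=\frac{\eta_j}{3j}.$$

*Step 1: the construction.* We define functions $\xi_j(w):\Omega\to\mathbb R^k$ and $c_j(w):\Omega\to\mathbb R$. For each $j$ they will be uniformly bounded, depend continuously on $w$ in measure, and satisfy

$$c_j<H(z,\xi_j)\quad\text{a.e.}\tag{4.1}$$

Here and below the arguments $w$ and $t$ are omitted. Start with $\xi_1=0$ and $c_1=-1$.

Suppose that $\xi_j$ and $c_j$ are given. Their ranges are compact in $L^1$. Choose a partition, later in the sequence than those already used, whose conditional expectation $P_j$ satisfies

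$$R\|\xi_j-P_j\xi_j\|_1+\|c_j-P_jc_j\|_1\leqslant\varepsilon_{j+1}\quad\text{for all }w.\tag{4.2}$$

Put

$$b_j=P_jw,\qquad\sigma_j=P_j\xi_j\cdot b_j-P_jc_j,\qquad s_j=\eta_j+j\sigma_j^+.$$

These functions are constant on the cells of the partition and continuous in $w$.

By (4.1) and Lemma 3.1, at almost every $t$ there is a pair $(\xi',c')$ with

$$\begin{gathered}c'<H(z,\xi'),\qquad|\xi'-\xi_j|<s_j,\\ \xi'\cdot b_j-c'<\xi_j\cdot b_j-c_j-s_j\big(d(z,b_j)-1/j\big).\end{gathered}\tag{4.3}$$

Since $H$ is lower semicontinuous, (4.3) is an open condition on $(\xi',c')$ and on the data $(z,b_j,\xi_j,c_j,s_j)$. We may therefore take $(\xi',c')$ from a fixed countable dense set. Lemma 2.2 provides a choice $(\xi_{j+1},c_{j+1})$ satisfying (4.3) and continuous in measure. It is uniformly bounded by (4.3) and (H1). This completes the induction.

Define the closed sets

$$\mathcal B_j=\Big\{w\in\mathcal B:\int_\Omega\sigma_j^-\,d\mu\leqslant\varepsilon_j\Big\}.$$

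*Step 2: each $\mathcal B_j$ is nonempty.* Assign to $w$ the set of $w'\in\mathcal B$ that maximize $\int\xi_j(w)\cdot w'\,d\mu$. Since $\xi_j$ is continuous into $L^2$, the Kakutani–Fan–Glicksberg theorem gives a fixed point $w$. For this $w$,

$$\xi_j\cdot w=R|\xi_j|\geqslant H(z,\xi_j)>c_j\quad\text{a.e.}$$

Moreover,

$$\sigma_j=P_j(\xi_j\cdot w-c_j)+P_j\big((P_j\xi_j-\xi_j)\cdot w\big).$$

Hence $\int\sigma_j^-\,d\mu\leqslant\varepsilon_{j+1}\leqslant\varepsilon_j$ by (4.2).

*Step 3: two estimates.* Let $w\in\mathcal B_{j+1}$ and put $\Delta=b_{j+1}-b_j$. Then $P_j\Delta=0$ and $|\Delta|\leqslant2R$. By (4.3),

$$\xi_{j+1}\cdot b_{j+1}-c_{j+1}\leqslant\xi_j\cdot b_{j+1}-c_j-s_j\big(d(z,b_j)-1/j-|\Delta|\big).$$

By (4.2), the left side differs from $\sigma_{j+1}$ by at most $\varepsilon_{j+1}$ in $L^1$. Likewise $\xi_j\cdot b_{j+1}-c_j$ differs from $\sigma_j+P_j\xi_j\cdot\Delta$ by at most $\varepsilon_{j+1}$. Finally, $\|\sigma_{j+1}^-\|_1\leqslant\varepsilon_{j+1}$. Therefore

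$$s_j\big(d(z,b_j)-1/j-|\Delta|\big)\leqslant\sigma_j+P_j\xi_j\cdot\Delta+\rho,\tag{4.4}$$

where $\rho\geqslant0$ and $\|\rho\|_1\leqslant3\varepsilon_{j+1}=\eta_j/j$.

First integrate (4.4) over $\{\sigma_j<0\}$. This set is a union of cells, and $s_j=\eta_j$ on it. The term $P_j\xi_j\cdot\Delta$ has integral zero on each cell, so

$$\int_\Omega\sigma_j^-\,d\mu\leqslant\eta_j(1/j+2R)+\eta_j/j\leqslant\varepsilon_j.$$

Thus $\mathcal B_{j+1}\subset\mathcal B_j$.

Next divide (4.4) by $s_j$ and integrate over $\Omega$. The function $s_j$ is constant on cells, $s_j\geqslant\eta_j$ and $\sigma_j/s_j\leqslant1/j$. We obtain

$$\int_\Omega d(z,b_j)\,d\mu\leqslant\|b_{j+1}-b_j\|_1+3/j.\tag{4.5}$$

*Step 4: conclusion.* By compactness there is $w\in\bigcap_j\mathcal B_j$. For this $w$, we have $b_j\to w$ in $L^1$. Passing to the limit in (4.5) gives $d(z(w)(t),w(t))=0$ a.e. □

THEOREM 4.2. *Assume (A1) and (A2), and let $S$ be a coupling. Then (ISVEP) is solvable in each of the following cases:*

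(1) *the system is autonomous and $G$ satisfies the (H)-condition on $\mathbb R^d$;*

(2) *for every $w\in\mathcal B$ and almost every $t$, the map $g(t,(Sw)(t),\cdot)$ sends each connected component of $E(t,(Sw)(t))$ onto a convex set.*

*Proof.* In case (1), apply Theorem 4.1 with $z=S$. In case (2), take $r$ from Lemma 2.3 and put

$$z(w)(t)=\big(r(t,(Sw)(t),\cdot),\ g(t,(Sw)(t),\cdot)\big).$$

This map is continuous in measure and takes values in the space $Z$ of Lemma 3.3, so Theorem 4.1 applies again. In both cases Lemma 2.3 finishes the proof. □

A connected subset of a line is convex. Hence Theorem 4.2 gives an existence result with no condition on the pointwise interaction beyond (A1) and (A2).

COROLLARY 4.1. *Assume (A1) and (A2). If each set $g(t,p,U)$ lies on a line, then (ISVEP) is solvable for every coupling. In particular:*

(1) *(DVI) is solvable if each $g(t,x,U)$ lies on a line;*

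(2) *the scalar problem $x'=f(t,x,x')$, $x(0)=x_0$, has a Lipschitz solution on $[0,1]$ for every bounded Carathéodory function $f$;*

(3) *(DG) has an open-loop Nash equilibrium if $\operatorname{rank}D\leqslant1$ and each $L_i$ is the sum of a function of $(t,x)$ and a function of $(t,u)$.*

With several inputs, existence is generic.

COROLLARY 4.2. *Let $\Omega=[0,1]$, let $I$ be finite, and let $U\subset\mathbb R^m$. Consider the scalar system*

$$\varphi_i=(T_i(t,p,u)+q_i(t))\cdot(v_i-u_i),$$

*where $T=(T_i)$ is Carathéodory, bounded for bounded $p$, and Lipschitz in $u$ for each $(t,p)$. For every input and every coupling, the system is solvable for all $q$ in a dense $G_\delta$ subset of $C([0,1],\mathbb R^m)$.*

*Proof.* For $F\in C(U,\mathbb R^m)$ and $y\in\mathbb R^m$, let $\operatorname{Sol}(F,y)$ be the solution set of the variational inequality for $F+y$ on $U$. Let $N_\varepsilon$ be the set of $(F,y)$ for which $\operatorname{Sol}(F,y)$ contains a continuum of diameter at least $\varepsilon$. It is closed, since Hausdorff limits of continua are continua.

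Let $\Pi$ be the projection onto $U$. Then $\operatorname{Sol}(F,y)$ is the image under $\Pi$ of the bounded set

$$\{x:F(\Pi x)+x-\Pi x=-y\}.$$

If $F$ is Lipschitz, this set is finite for almost every $y$, by the area formula. So the $y$-section of $N_\varepsilon$ at a Lipschitz $F$ is null.

Put $F_w(t)=T(t,(Sw)(t),\cdot)$ and

$$\beta_\varepsilon(w,q)=\mu\{t:(F_w(t),q(t))\in N_\varepsilon\}.$$

This function is upper semicontinuous because $N_\varepsilon$ is closed. Hence the set $Q_\varepsilon$ of those $q$ with $\beta_\varepsilon(w,q)<\varepsilon$ for all $w\in\mathcal B$ is open.

To prove density, let $\zeta:\mathbb R\to\mathbb R^m$ be continuous and 1-periodic, with arbitrarily small supremum and an absolutely continuous distribution. A scaled Hilbert curve traversed back and forth has these properties. Given $q$, put $q^n(t)=q(t)+\zeta(nt)$. If $w_n\to w$, then the laws of $(F_{w_n},q^n)$ converge to the law of $(F_w(t),q(t)+\zeta(s))$ on the unit square. This law gives $N_\varepsilon$ measure zero, so $\beta_\varepsilon(w_n,q^n)\to0$. By compactness of $\mathcal B$, we have $q^n\in Q_\varepsilon$ for large $n$.

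If $q\in\bigcap_nQ_{1/n}$, then for every $w$ and almost every $t$ all components of $E(t,(Sw)(t))$ are points. Theorem 4.2(2) applies. □

In particular, if the gradients $\nabla_{u_i}L_i$ are Lipschitz in $u$, then (DG) has an equilibrium after generic continuous terms $q_i(t)\cdot u_i$ are added to the running costs.

## 5. Necessity and Nonexistence Results

In this section $G$ maps $\mathbb R^d$ to the nonempty subsets of $B$ and has a closed graph. A *solution for $S$* is an element $w\in\mathcal B$ satisfying (1.1).

Let $\Omega=[0,1]$. An *$\varepsilon$-coupling at $p$* is a causal coupling with $\|Sw-p\|_\infty\leqslant\varepsilon$ for all $w$. The *copy* of a causal coupling on a subinterval is obtained by an affine change of time. It uses only the values of $w$ on that subinterval. If $w$ satisfies the inclusion for the copy there, then its mean over the subinterval is the integral of a solution for the original coupling.

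Suppose that every causal coupling has a solution, and define

$$H(p,\xi)=\sup_{\varepsilon>0}\ \inf_{S}\ \sup_{w}\ \xi\cdot\int_0^1w\,dt.\tag{5.1}$$

Here $S$ runs through the $\varepsilon$-couplings at $p$, and $w$ through the solutions for $S$.

This function satisfies (H1) and is positively homogeneous in $\xi$. It satisfies (H2), because an $\varepsilon/2$-coupling at $p'$ is an $\varepsilon$-coupling at $p$ when $|p-p'|\leqslant\varepsilon/2$. The constant coupling shows that $H(p,\cdot)\leqslant h_{G(p)}$.

The second step of the next proof adapts Blackwell's approachability strategy [18]. The third step turns its approximate conclusion into an exact one.

LEMMA 5.1. *Suppose that every causal coupling has a solution, and let $H$ be given by (5.1). Let $A\subset\mathbb R^k$ be nonempty, compact and convex, with $h_A\geqslant H(p,\cdot)$. Then $A\cap G(p)\neq\emptyset$ and $h_{A\cap G(p)}\geqslant H(p,\cdot)$.*

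*Proof.* Put $L=R+\max_{a\in A}|a|$.

*Step 1.* We show that for every $\varepsilon>0$ there are $\varepsilon$-couplings $S_\xi$ at $p$, indexed by $|\xi|\leqslant L$ and jointly continuous in $(\xi,w)$, such that every solution for $S_\xi$ satisfies

$$\xi\cdot\int_0^1w\,dt\leqslant H(p,\xi)+\varepsilon.\tag{5.2}$$

Put $\delta=\varepsilon/(2R+2)$. Cover the ball $|\xi|\leqslant L$ by open balls of radius $\delta$ with centers $\xi^1,\dots,\xi^m$, and take a subordinate partition of unity $(\chi_l)$. By (5.1), there is a $\delta$-coupling $S^l$ at $p$ whose solutions satisfy $\xi^l\cdot\int w\leqslant H(p,\xi^l)+\delta$.

Divide $[0,1]$ into consecutive intervals $I_l(\xi)$ of lengths $\chi_l(\xi)$, and also into $N$ equal intervals. On each interval $J$ of the second partition, let $S_\xi$ be the convex combination of the copies of the $S^l$ with weights $N\mu(J\cap I_l(\xi))$. This family is jointly continuous.

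All but at most $m$ of the intervals $J$ lie in a single $I_l(\xi)$, and then $|\xi-\xi^l|<\delta$. Hence the left side of (5.2) is at most

$$H(p,\xi)+(2R+1)\delta+2RLm/N.$$

This gives (5.2) for large $N$.

*Step 2.* We show that there are arbitrarily small couplings at $p$ whose solutions have integrals arbitrarily close to $A$.

Let $t_n=n/N$ and $x_n=\int_0^{t_n}w$. Let $t_na_n$, with $a_n\in A$, be the point of $t_nA$ nearest to $x_n$, and put $\xi_n=x_n-t_na_n$. Then $\xi_0=0$, $|\xi_n|\leqslant L$ and $\xi_n\cdot a_n=h_A(\xi_n)$. Also $\xi_n$ depends continuously on the restriction of $w$ to $[0,t_n]$. Using the copy of $S_{\xi_n}$ on $[t_n,t_{n+1}]$ therefore defines an $\varepsilon$-coupling at $p$.

Let $w$ be a solution, with mean $\bar w_n$ on $[t_n,t_{n+1}]$. By (5.2) and the hypothesis on $A$, we have $\xi_n\cdot(\bar w_n-a_n)\leqslant\varepsilon$. Consequently

$$|\xi_{n+1}|^2\leqslant|\xi_n+(\bar w_n-a_n)/N|^2\leqslant|\xi_n|^2+2\varepsilon/N+L^2/N^2.$$

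Summing gives $\operatorname{dist}(\int_0^1w,A)^2\leqslant2\varepsilon+L^2/N$, as required.

*Step 3.* Fix $\varepsilon>0$ and put $\rho_n=4^{-n}$. Take a sufficiently accurate coupling from Step 2, and place copies of it on a sufficiently fine partition of $[0,1]$. By convexity of $A$, this gives a $\min\{\varepsilon,\rho_n\}$-coupling $S_n$ at $p$ with the following property. Whenever $w\in G(S_nw)$ a.e. on an interval $[s,s']$,

$$\operatorname{dist}\Big(\int_s^{s'}w,\ (s'-s)A\Big)\leqslant\rho_n/2.\tag{5.3}$$

Indeed, the two incomplete intervals at the ends contribute at most $2L$ times the mesh.

For $w\in\mathcal B$ define

$$e_w(t)=\max_{0\leqslant s\leqslant s'\leqslant t}\operatorname{dist}\Big(\int_s^{s'}w,\ (s'-s)A\Big).$$

This function is continuous and nondecreasing, and $e_w(0)=0$. The map $w\mapsto e_w$ is causal and continuous into $C[0,1]$.

Choose continuous functions $\vartheta_n$ with values in $[0,1]$ and disjoint supports in $(0,\infty)$, such that $\vartheta_n=1$ on $[\rho_n,2\rho_n]$. Put

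$$(Sw)(t)=p+\sum_n\vartheta_n(e_w(t))\big((S_nw)(t)-p\big).$$

The series converges uniformly, so $S$ is an $\varepsilon$-coupling at $p$.

Let $w$ be a solution for $S$, and suppose that $e_w(1)>0$. For some $n$ there are $t<t'$ with $e_w(t)=\rho_n$ and $e_w(t')=2\rho_n$. On $[t,t']$ we have $Sw=S_nw$. By (5.3) and convexity of $A$, it follows that $e_w(t')\leqslant e_w(t)+\rho_n/2$, a contradiction.

Thus $e_w\equiv0$. This means that $Sw=p$ and that $w(t)\in A$ a.e. Hence every solution for $S$ takes its values in $A\cap G(p)$. Solutions exist, so this set is nonempty. Since $\varepsilon$ is arbitrary, (5.1) gives the stated inequality. □

THEOREM 5.1. *Let $G$ map $\mathbb R^d$ to the nonempty subsets of $B$ and have a closed graph. The following statements are equivalent:*

(1) *$G$ satisfies the (H)-condition;*

(2) *(1.1) is solvable for every $\Omega$ as in Section 2 and every coupling;*

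(3) *(1.1) is solvable for every causal coupling on $[0,1]$.*

*In particular, a scalar autonomous system satisfying (A1) and (A2) is solvable for every coupling if and only if $p\mapsto g(p,E(p))$ satisfies the (H)-condition.*

*Proof.* Theorem 4.1 shows that (1) implies (2), and (2) clearly implies (3). Assume (3). It remains to verify (H3) for the function (5.1). Let $a$ be a proximal supergradient of $H(p,\cdot)$ at $\xi_0$.

If $\xi_0=0$, homogeneity gives $H(p,\xi)\leqslant a\cdot\xi$ for all $\xi$. Lemma 5.1 with $A=\{a\}$ yields $a\in G(p)$.

Otherwise we may assume that $|\xi_0|=1$. Homogeneity gives $H(p,\xi_0)=a\cdot\xi_0$. For some $\kappa>0$ and all unit vectors $\xi$,

$$H(p,\xi)\leqslant a\cdot\xi+\kappa|\xi-\xi_0|^2=(a-2\kappa\xi_0)\cdot\xi+2\kappa.$$

The right side is $h_A(\xi)$, where $A$ is the ball with center $a-2\kappa\xi_0$ and radius $2\kappa$. By Lemma 5.1, some $a'\in A\cap G(p)$ satisfies $\xi_0\cdot a'\geqslant\xi_0\cdot a$. The only such point of $A$ is $a$. Hence $a\in G(p)$.

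The last assertion follows from Lemma 2.3. □

In two situations the (H)-condition reduces to one of the classical hypotheses, which thus becomes necessary.

COROLLARY 5.1. *Let $I$ be finite, and let the $\varphi_i$ be scalar, independent of $t$, and satisfy (A1) and (A2). The following statements are equivalent:*

(1) *$E$ has a lower semicontinuous selection with nonempty values;*

(2) *(ISVEP) is solvable for every input and every coupling;*

(3) *(ISVEP) is solvable for the input $g(u)=(u,|u|^2)$ and every causal coupling.*

*Proof.* Assume (1). On $Z=\mathbb R^d\times C(U,B)$, the mapping $(p,\gamma)\mapsto\gamma(E(p))$ has a closed graph and a lower semicontinuous selection. Remark 3.1, Theorem 4.1 and Lemma 2.3 give (2). Clearly (2) implies (3).

Assume (3), and let $H$ be given by (5.1). Call a nonempty closed set $L\subset E(p)$ *admissible at $p$* if $h_{g(L)}\geqslant H(p,\cdot)$. The set $E(p)$ is admissible. If $L$ and $L'$ are admissible, Lemma 5.1 applies to

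$$A=\tfrac12\big(\operatorname{co}g(L)+\operatorname{co}g(L')\big).$$

By strict convexity of $|u|^2$, we have $A\cap G(p)=g(L\cap L')$. So $L\cap L'$ is admissible. By compactness, there is a smallest admissible set $E_0(p)$.

Let $p_n\to p$, and let $L$ be the Hausdorff limit of any convergent subsequence of $E_0(p_n)$. By (H2), $L$ is admissible at $p$, so $E_0(p)\subset L$. Thus $E_0$ is lower semicontinuous. □

COROLLARY 5.2. *Suppose that $G(p)$ is a single point for a dense set of $p$. Then (1.1) is solvable for every causal coupling if and only if $G$ has a selection with nonempty convex values and closed graph.*

*Proof.* Sufficiency follows from Remark 3.1 and Theorem 4.1. For necessity, let $H$ be given by (5.1) and put

$$G_0(p)=\{a:a\cdot\xi\geqslant H(p,\xi)\ \ \forall\xi\}.$$

These sets are convex, and they lie in $G(p)$ by Lemma 5.1. The graph of $G_0$ is closed by (H2). Since $H(p,\cdot)\leqslant h_{G(p)}$, the set $G_0(p)$ is nonempty on a dense set of $p$, and hence everywhere. □

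We can now show that the restriction on the input in Corollary 4.1 is exact for affine inputs.

COROLLARY 5.3. *Let $I$ be finite, and let $g:U\to B$ be affine. All systems satisfying (A1) and (A2) with input $g$ are solvable for all couplings if and only if $g(U)$ lies on a line.*

*Proof.* Sufficiency is Corollary 4.1. Otherwise, choose three points of $U$ with noncollinear images. Let $\gamma:[-1,1]\to U$ parametrize injectively the broken line through them, and let $s:U\to[-1,1]$ be a continuous extension of $\gamma^{-1}$. Let $\Pi$ be the projection onto $[-1,1]$. For $p\in\mathbb R$, put

$$T(p,u)=u-\gamma\big(\Pi(s(u)-p)\big),\qquad\varphi_i=T_i(p,u)\cdot(v_i-u_i).$$

Then $E(p)=\{\gamma(-\operatorname{sign}p)\}$ for $p\neq0$, and $E(0)=\gamma([-1,1])$. The segment joining $g(\gamma(-1))$ and $g(\gamma(1))$ is not contained in $G(0)$. By Corollary 5.2 and Lemma 2.3, some causal coupling has no solution. □

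The couplings constructed in Lemma 5.1 depend on the whole past. The last two examples show that the obstruction also occurs in ordinary differential problems.

EXAMPLE 5.1. Player 1 chooses $u_1(t)\in[-1,1]$, and player 2 chooses $(u_2(t),u_3(t))\in[-1,1]\times[0,1]$. Let

$$x_1'=1+u_1-2u_3,\qquad x_2'=x_3,\qquad x_3'=u_2,\qquad x(0)=0,$$

$$J_1=\int_0^1(u_1-u_2+x_2)^2\,dt+x_1(1)^2,\qquad J_2=\int_0^1\big((u_2-u_1)^2+(u_3-u_1)^2\big)\,dt.$$

Each cost is uniformly convex in its owner's control, but the game has no open-loop Nash equilibrium.

*Proof.* At an equilibrium, $u_2=u_1$ and $u_3=u_1^+$. Hence

$$\lambda:=x_1(1)=\int_0^1(1-|u_1|)\,dt.$$

The gradient of $J_1$ in $u_1$ is $2y$, where $y=x_2+\lambda$. Thus $u_1=-\operatorname{sign}y$ a.e. where $y\neq0$. Moreover $y''=u_1$, $y(0)=\lambda$ and $y'(0)=0$. Since $y'=0$ a.e. on $\{y=0\}$, differentiation gives

$$\tfrac12(y')^2+|y|\equiv|\lambda|.$$

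If $\lambda=0$, then $y\equiv0$, so $u_1=0$ a.e. and $\lambda=1$. If $\lambda\neq0$, then the zeros of $y$ are simple, so $|u_1|=1$ a.e. and $\lambda=0$. Both cases are impossible. □

Here $\operatorname{rank}D=2$. Integration by parts shows that, up to terms independent of $u_1$,

$$J_1=\int_0^1\big((u_1-u_2)^2-2x_1x_3\big)\,dt+(x_1(1)+x_2(1))^2.$$

This cost has the separated form of Corollary 4.1(3). So the rank condition in that corollary cannot be weakened.

EXAMPLE 5.2. There is a bounded $f\in C^\infty(\mathbb R\times\mathbb R^2\times\mathbb R^2,\mathbb R^2)$ such that $x'=f(t,x,x')$, $x(0)=0$, has no absolutely continuous solution on any interval $[0,\tau]$ with $\tau>0$.

*Proof.* Let $\theta\in C^\infty(\mathbb R)$ be odd, zero on $[-1,1]$ and strictly increasing on $[1,\infty)$, with $\theta(v)-v$ bounded. Let $\beta\in C^\infty(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere. Take $\rho_n$ and smooth $\vartheta_n$ as in Lemma 5.1, and choose $N_n>\pi\theta^{-1}(1)/\rho_n$. Put

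$$p(t,x)=\sum_n\delta_n\vartheta_n(|x|)\sin(N_nt),\qquad f(t,x,v)=\big(v_1-\theta(v_1)-p(t,x),\ \beta(v_1)\big),$$

where $\delta_n\in(0,1)$ decreases so fast that $p$ is smooth. The equation reads

$$\theta(x_1')=-p(t,x),\qquad x_2'=\beta(x_1').$$

While $\rho_n\leqslant|x|\leqslant2\rho_n$, we have $x_1'=-\theta^{-1}(\delta_n\sin N_nt)$ and $x_2'=0$ a.e. The function $\theta^{-1}(\delta_n\sin N_nt)$ is periodic with mean zero. So the displacement during such a time interval is at most $\pi\theta^{-1}(1)/N_n<\rho_n$.

No solution can cross any of these annuli, and therefore $x\equiv0$. But then $x_2'=\beta(0)>0$, a contradiction. □

*Remark 5.1.* Theorem 5.1 characterizes solvability for all couplings. A particular coupling may have a solution although the (H)-condition fails; the results of [13, 14] use the special form of the coupling. For vector systems we have proved sufficiency only, since a solution of (ISVEP) need not solve a prescribed scalarization.

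## References

1. Ansari, Q.H., Schaible, S. and Yao, J.C. (2000), System of vector equilibrium problems and its applications, *Journal of Optimization Theory and Applications*, 107, 547–557.
2. Fang, Y.P., Huang, N.J. and Kim, J.K. (2006), Existence results for systems of vector equilibrium problems, *Journal of Global Optimization*, 35, 71–83.
3. Varaiya, P. (1970), N-person nonzero sum differential games with linear dynamics, *SIAM Journal on Control*, 8, 441–449.
4. Pang, J.S. and Stewart, D.E. (2008), Differential variational inequalities, *Mathematical Programming*, 113, 345–424.
5. Lam, H.J. and Mészáros, A.R. (2026), Distributed equilibria for N-player differential games with interaction through controls: existence, uniqueness and large N limit, arXiv:2603.29707.
6. Bongarti, M. and Hintermüller, M. (2026), State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs, arXiv:2607.13299.
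7. Glicksberg, I. (1952), A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proceedings of the American Mathematical Society*, 3, 170–174.
8. Fryszkowski, A. (1983), Continuous selections for a class of non-convex multivalued maps, *Studia Mathematica*, 76, 163–174.
9. Bressan, A. and Colombo, G. (1988), Extensions and selections of maps with decomposable values, *Studia Mathematica*, 90, 69–86.
10. Olech, C. (1975), Existence of solutions of non-convex orientor fields, *Bollettino della Unione Matematica Italiana (4)*, 11, 189–197.
11. Fryszkowski, A. and Górniewicz, L. (2000), Mixed semicontinuous mappings and their applications to differential inclusions, *Set-Valued Analysis*, 8, 203–217.
12. Bielawski, R. and Górniewicz, L. (1989), A fixed point index approach to some differential equations, in: *Topological Fixed Point Theory and Applications*, Lecture Notes in Mathematics 1411, Springer, Berlin, 9–14.
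13. Bressan, A., Cellina, A. and Colombo, G. (1989), Upper semicontinuous differential inclusions without convexity, *Proceedings of the American Mathematical Society*, 106, 771–775.
14. Krastanov, M.I., Ribarska, N.K. and Tsachev, T.Y. (2007), On the existence of solutions to differential inclusions with nonconvex right-hand sides, *SIAM Journal on Optimization*, 18, 733–751.
15. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J. and Wolenski, P.R. (1998), *Nonsmooth Analysis and Control Theory*, Springer, New York.
16. Kinoshita, S. (1952), On essential components of the set of fixed points, *Osaka Mathematical Journal*, 4, 19–22.
17. Granas, A. and Dugundji, J. (2003), *Fixed Point Theory*, Springer, New York.
18. Blackwell, D. (1956), An analog of the minimax theorem for vector payoffs, *Pacific Journal of Mathematics*, 6, 1–8.
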